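# The deterministic complexity of minimizing composite functions with arbitrary proximal stepsizes

Claude

*Autonomous unpublished manuscript*

**Abstract** We study the minimization of $f+h$, where $\nabla f$ is $L$-Lipschitz and $h$ is closed and convex, when the stepsizes $1/\alpha_k$ of the proximal subproblems are not tuned to $L$. They may be constant, of Barzilai-Borwein type, or arbitrary. We give a method that solves one subproblem per iteration, and we bound its error for every stepsize sequence in the nonconvex, convex and quadratic growth cases. In sufficiently high dimension, no deterministic black-box method improves these bounds, apart from absolute constants and a constant number of repetitions of each stepsize. Three consequences hold in this model. Dimension-free convergence is possible exactly when $\sum_k\sqrt{\alpha_k}/(1+\alpha_k)=\infty$. A constant $\alpha\le L$ multiplies the number of subproblems by $\sqrt{L/\alpha}$ for nonconvex $f$, but only adds a term of order $\sqrt{L/\alpha}\log(1/\epsilon)$ for convex $f$. For convex $f$, constant $\alpha\le L$ and a bounded domain, one sharp formula joins the Frank-Wolfe and accelerated complexities.

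**Keywords** Composite minimization · Proximal stepsize · Barzilai-Borwein method · Acceleration · Lower complexity bounds

## 1 Introduction

Consider the problem

$$\min_{x\in\mathbb R^n}\ \phi(x):=f(x)+h(x),\tag{1}$$

where $f:\mathbb R^n\to\mathbb R$ has an $L$-Lipschitz gradient and $h:\mathbb R^n\to\mathbb R\cup\{+\infty\}$ is proper, closed and convex. Regularized regression and image restoration are standard examples. Algorithms usually reach $h$ through the subproblem

$$P_\alpha(v)=\arg\min_z\Big\{h(z)+\frac\alpha2\|z-v\|^2\Big\}.$$

We refer to one exact evaluation of $P_\alpha$ as a *call* with parameter $\alpha$, and we put $p_\alpha(x)=P_\alpha(x-\nabla f(x)/\alpha)$.

Most algorithms tie the parameter to $L$. This is true of the accelerated methods [1, 4, 20], whose $O(1/k^2)$ rate is optimal [14, 19, 22]. SpaRSA [23] starts from the Barzilai-Borwein (BB) value [2], but raises it and calls again until a descent test holds. Huang and Liu [11] accept the safeguarded BB value, make one call, and search along a segment:

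$$x^{k}=x^{k-1}+\lambda_k\big(p_{\alpha_k}(x^{k-1})-x^{k-1}\big),\qquad 0<\lambda_k\le1.\tag{2}$$

See also [6, 21]. Their analysis uses nothing about the parameters except that $\alpha_{\min}\le\alpha_k\le\alpha_{\max}$. It gives stationarity for nonconvex $f$, the rate $O(1/k)$ for convex $f$, and a linear rate under quadratic growth. This freedom is essential when the parameter cannot be changed, as with a trained denoiser [12] or a stored factorization.

However, these results do not say what is lost when the parameters are unrelated to $L$. For $f=0$, Güler [10] obtained the rate $O((\sum_i\alpha_i^{-1/2})^{-2})$, and lower bounds appear in [14]. In that case a longer step is never worse. For $f\ne0$, the limit $\alpha\to0$ gives the Frank-Wolfe oracle, whose $O(1/k)$ rate cannot be improved [13]. For a constant parameter, upper bounds can be approached through nested schemes [18] or saddle point reformulations [15]. A different weakening of the oracle is studied in [8]. We know of no earlier matching bounds for (1) with general parameter sequences.

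In this paper we give such bounds. They depend on the single function

$$\rho(\alpha,\mu)=\sqrt{\frac{\min\{\alpha,\mu\}}{\max\{\alpha,L\}}}\in(0,1].\tag{3}$$

Put

$$W_k(\mu)=\sum_{i=1}^k\rho(\alpha_i,\mu),\qquad T_\alpha(\mu)=\frac{\mu}{1+\rho(\alpha,\mu)},\qquad \mu_k^{[j]}=T_{\alpha_k}^j\circ\cdots\circ T_{\alpha_1}^j(L),$$

where $T^j$ is the $j$-fold iterate. A method starts from a pair $x^0$, $s^0\in\partial h(x^0)$, which any one call supplies. We measure the initial error by

$$\Delta=\phi(x^0)-\inf\phi+\frac1{2L}\|\nabla f(x^0)+s^0\|^2$$

or, when $f$ is convex and $x^*$ solves (1), by

$$\mathcal E(\mu)=f(x^0)-f(x^*)+\langle s^0,x^0-x^*\rangle+\frac\mu2\|x^0-x^*\|^2 .$$

Quadratic growth means that

$$\phi(x)\ge\phi^*+\eta\|x-x^*\|^2\quad\text{for all }x.\tag{4}$$

Table 1 lists our results. The upper bounds hold for every sequence, revealed one term at a time. The lower bounds hold for deterministic methods when the dimension is large compared with the number of queries. They allow the parameters to be chosen adaptively.

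**Table 1** Worst-case error after $k$ calls ($c>0$ is an absolute constant)

| Assumptions | Relative error | Upper bound | Lower bound |
|---|---|---|---|
| $\phi$ bounded below | $L\Vert p_L(x)-x\Vert^2/\Delta$, best iterate | $576/(1+W_k(L))$ | $c/(1+W_k(L))$ |
| $f$ convex | $(\phi(x)-\phi^*)/\mathcal E(L)$ | $\mu_k^{[1]}/L$ | $\mu_k^{[10]}/(64L)$ |
| $f$ convex, (4) with known $\eta\le L/32$ | $(\phi(x)-\phi^*)/\mathcal E(\eta)$ | $e^{-W_k(\eta)/3}$ | $e^{-8W_k(\eta)}/4$ |

In this model, the safeguards can therefore be replaced by the condition

$$\sum_{k=1}^\infty\frac{\sqrt{\alpha_k}}{1+\alpha_k}=\infty,\tag{5}$$

which is necessary and sufficient for dimension-free convergence. Also, $\rho(\cdot,\eta)$ is maximal exactly on $[\eta,L]$. This interval contains every BB quotient of an $\eta$-strongly convex $f$.

Section 2 presents the method, and Section 3 proves the upper bounds. Section 4 constructs worst-case problems and treats bounded domains.

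**Notations.** The norm $\|\cdot\|$ is Euclidean, $h^*$ is the convex conjugate of $h$, and $\phi^*=\phi(x^*)$. The constants in $O(\cdot)$ and $\Theta(\cdot)$ are absolute.

## 2 Algorithm

A call at $v$ returns $p=P_\alpha(v)$, and with it $\sigma=\alpha(v-p)\in\partial h(p)$. Acceleration would need a call with another parameter $\gamma$. We imitate that call by extrapolating the point $p$ if $\alpha>\gamma$, and the subgradient $\sigma$ if $\alpha<\gamma$.

The first device is the momentum of [10], and the second is related to Bregman iterations [24]. Using the last gradient to predict the next one is a known way to accelerate; see [16].

**Algorithm 1** Accelerated method for arbitrary proximal parameters

Choose $\mu_0>0$, $\eta\ge0$, $x^0\in\operatorname{dom}h$, $s^0\in\operatorname{dom}h^*$ and $z^0\in\mathbb R^n$. For $k=1,2,\dots$, write $(x,s,z,\mu)=(x^{k-1},s^{k-1},z^{k-1},\mu_{k-1})$ and $g=\nabla f(x)$, and perform the following steps.

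1. Receive $\alpha=\alpha_k>0$. Set $t=\rho(\alpha,\mu)$, $\gamma=t\max\{\alpha,L\}$ and $\beta=\max\{\alpha,\gamma\}$.
2. Make one call:
$$v=x+\frac s\alpha+\frac{\gamma(z-x)-g-s}{\beta},\qquad p=P_\alpha(v),\qquad\sigma=\alpha(v-p).$$
3. Extrapolate:
$$\hat p=x+\frac\beta\gamma(p-x),\qquad \hat s=s+\frac\beta\alpha(\sigma-s).$$
4. Update:
$$x^k=\frac{x+t\hat p}{1+t},\quad s^k=\frac{s+t\hat s}{1+t},\quad\mu_k=\frac{\mu+t\eta}{1+t},\quad z^k=\frac{\mu z+t\eta x^k-t(\nabla f(x^k)+\hat s)}{\mu+t\eta}.$$

Put $a=\beta/\gamma$ and $b=\beta/\alpha$. Since $t\gamma=\min\{\alpha,\mu\}\le\alpha\le\gamma/t$, we have

$$a,b\in[1,1/t],\qquad\min\{a,b\}=1.\tag{6}$$

Moreover, $\hat s+\gamma\hat p=s+\gamma x+\beta(v-x-s/\alpha)$, so that

$$g+\hat s=\gamma(z-\hat p).\tag{7}$$

This has the form of the optimality condition for a step from $z$ with parameter $\gamma$.

*Remark 1* We have $x^k=x+\lambda(p-x)$ with $\lambda=ta/(1+t)\in(0,1)$. Thus Algorithm 1 keeps the segment update of (2), with one gradient and one call per iteration. What changes is the point at which the call is made. Some change is necessary. Take $f=0$, $x^0=R>0$ and $h(x)=R|x|/(2S)$, where $S=\sum_{i\le k}1/\alpha_i$. Then every choice of the $\lambda_i$ in (2) gives $x^k\ge R/2$, and the error is at least $R^2/(4S)$. For a constant parameter this is of order $1/k$.

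## 3 Convergence analysis

### 3.1 Global convergence analysis

When $f$ is convex and $x^*$ solves (1), define

$$\Phi(x,s)=\phi(x)-\phi^*+\big[h(x^*)+h^*(s)-\langle s,x^*\rangle\big],\qquad E_k=\Phi(x^k,s^k)+\frac{\mu_k}2\|z^k-x^*\|^2 .$$

The bracket is nonnegative by Fenchel's inequality, so $E_k\ge\phi(x^k)-\phi^*$. If $s^0\in\partial h(x^0)$ and $z^0=x^0$, then $E_0=\mathcal E(\mu_0)$. We write $t_k=\rho(\alpha_k,\mu_{k-1})$.

**Lemma 1** *Let $f$ be convex and let $x^*$ solve (1). Then Algorithm 1 satisfies*

$$(1+t_k)E_k\le E_{k-1}+\frac{t_k\eta}2\|x^k-x^*\|^2 .\tag{8}$$

*If $f$ is $\eta$-strongly convex, the last term can be omitted.*

*Proof* After translating the variable and subtracting constants, we may assume that $x^*=0$ and $f(0)=h(0)=0$. Then $\Phi(x,s)=f(x)+h(x)+h^*(s)$. Put $g^+=\nabla f(x^k)$, $e=g^+-g$ and $G=g^++\hat s$.

By (6), $x^k$ is a convex combination of $x$ and $p$. Since $\sigma\in\partial h(p)$ and $a\ge1$,

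$$(1+t)h(x^k)\le h(x)+th(p)+t(a-1)\big(h(p)-h(x)\big)\le h(x)+th(p)+t\langle\sigma,\hat p-p\rangle .$$

Since $p\in\partial h^*(\sigma)$, the same argument gives

$$(1+t)h^*(s^k)\le h^*(s)+th^*(\sigma)+t\langle\hat s-\sigma,p\rangle .$$

Now $h(p)+h^*(\sigma)=\langle\sigma,p\rangle$, and by (6) one of $\hat p-p$ and $\hat s-\sigma$ is zero. Adding the two inequalities therefore yields

$$(1+t)\big[h(x^k)+h^*(s^k)\big]\le h(x)+h^*(s)+t\langle\hat s,\hat p\rangle .\tag{9}$$

A convex function with an $L$-Lipschitz gradient satisfies [3, Theorem 5.8]

$$f(x^k)\le f(x)+\langle g^+,x^k-x\rangle-\frac1{2L}\|e\|^2 .\tag{10}$$

Add $t$ times the inequality $f(x^k)\le\langle g^+,x^k\rangle$. As $(1+t)x^k-x=t\hat p$, we get

$$(1+t)f(x^k)\le f(x)+t\langle g^+,\hat p\rangle-\frac1{2L}\|e\|^2 .\tag{11}$$

Finally, $z^k$ is a convex combination of $z-tG/\mu$ and $x^k$, so

$$(1+t)\frac{\mu_k}2\|z^k\|^2\le\frac\mu2\|z\|^2-t\langle G,z\rangle+\frac{t^2}{2\mu}\|G\|^2+\frac{t\eta}2\|x^k\|^2 .\tag{12}$$

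Let $M=\max\{\alpha,L\}$. By (7), $t(\hat p-z)=-(G-e)/M$. Also $t^2/\mu\le1/M\le1/L$. Summing (9), (11) and (12), we obtain

$$(1+t)E_k-E_{k-1}-\frac{t\eta}2\|x^k\|^2\le\frac{-2\langle G,G-e\rangle+\|G\|^2-\|e\|^2}{2M}=-\frac{\|G-e\|^2}{2M}.$$

This proves (8). If $f$ is $\eta$-strongly convex, then $f(x^k)\le\langle g^+,x^k\rangle-\frac\eta2\|x^k\|^2$, which cancels the last term of (12). □

For nonconvex $f$ we apply Algorithm 1 to quadratic models.

**Algorithm 2** Method for nonconvex $f$

Set $(\bar x^0,\bar s^0)=(x^0,s^0)$. In round $j=0,1,\dots$, perform the following steps.

1. Form $f_j(x)=f(\bar x^j)+\langle\nabla f(\bar x^j),x-\bar x^j\rangle+\frac L2\|x-\bar x^j\|^2$.
2. Run Algorithm 1 on $f_j+h$ with $\mu_0=\eta=L$, using the next parameters of the sequence. Start from $\bar x^j$, $\bar s^j$ and the point $z$ with $\nabla f_j(z)+\bar s^j=0$.
3. Stop when the product of the factors $1+t$ in this round is at least $68$. Let $(\bar x^{j+1},\bar s^{j+1})$ be the last pair.

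**Theorem 1** *Suppose that $\phi$ is bounded below and $s^0\in\partial h(x^0)$. If Algorithm 2 completes $J$ rounds within $k$ calls, then*

$$\min_{0\le j\le J}L\|p_L(\bar x^j)-\bar x^j\|^2\le\frac{576\,\Delta}{1+W_k(L)} .$$

*Under (5), every accumulation point of $\{\bar x^j\}$ is stationary for (1).*

*Proof* Within round $j$, the updates give

$$(1+t)\big(\nabla f_j(z^k)+s^k\big)=\nabla f_j(z)+s .$$

Hence $\nabla f_j(z)+s=0$ throughout the round. Expanding the quadratic $f_j+\langle s,\cdot\rangle$ about its minimizer $z$, we find that the potential $E$ for the problem $f_j+h$ equals

$$h(x)+h^*(s)-\langle s,x\rangle+\frac1{2L}\|\nabla f_j(x)+s\|^2 .\tag{13}$$

Let $\Gamma_j$ and $\Gamma_j'$ be its values at the start and at the end of the round. Lemma 1 gives $\Gamma'_j\le\Gamma_j/68$.

The function $f_j+h$ is $L$-strongly convex and is minimized at $p^j=p_L(\bar x^j)$. Put $\delta_j=\phi(\bar x^j)-(f_j+h)(p^j)$. Using also $f\le f_j$, we have

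$$\frac L2\|\bar x^j-p^j\|^2\le\delta_j\le\Gamma_j,\qquad\frac L2\|\bar x^{j+1}-p^j\|^2\le\Gamma_j',\qquad\phi(\bar x^{j+1})\le\phi(\bar x^j)-\delta_j+\Gamma_j' .$$

The gradients of $f_{j+1}$ and $f_j$ at $\bar x^{j+1}$ differ by at most $2L\|\bar x^{j+1}-\bar x^j\|$. Thus (13) implies

$$\Gamma_{j+1}\le2\Gamma_j'+4L\|\bar x^{j+1}-\bar x^j\|^2\le18\Gamma_j'+16\delta_j\le\frac{\Gamma_j}2+16\big(\phi(\bar x^j)-\phi(\bar x^{j+1})\big).$$

Since $\Gamma_0=\|\nabla f(x^0)+s^0\|^2/(2L)$, summation gives $\sum_{j\le J}\Gamma_j\le32\Delta$. Therefore

$$\sum_{j=0}^JL\|p^j-\bar x^j\|^2\le64\Delta .$$

Because $1+t\ge2^t$ on $[0,1]$, the numbers $t$ in any round sum to less than $\log_268+1<8$. Hence $J+1\ge(1+W_k(L))/9$, which proves the bound.

For fixed $\mu$ and $L$, the ratio of $\rho(\alpha,\mu)$ to $\sqrt\alpha/(1+\alpha)$ lies between two positive constants. So (5) gives infinitely many rounds, and $p_L(\bar x^j)-\bar x^j\to0$. The last claim follows because $p_L$ is continuous and its fixed points are stationary. □

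### 3.2 Rate of convergence

**Theorem 2** *Let $f$ be convex, let $x^*$ solve (1), and run Algorithm 1 with $\eta=0$. Then $\mu_k=T_{\alpha_k}(\mu_{k-1})$ and*

$$\phi(x^k)-\phi^*\le\frac{\mu_k}{\mu_0}E_0 .\tag{14}$$

*If all $\alpha_i$ lie in $[\alpha_{\min},\alpha_{\max}]$ and $0<\mu\le\mu_0$, then $\mu_k\le\mu$ whenever*

$$k\ge3\sqrt{\frac{\max\{L,\alpha_{\max}\}}\mu}+\sqrt{\max\Big\{1,\frac L{\alpha_{\min}}\Big\}}\,\log_2\frac{\mu_0}\mu .\tag{15}$$

*Proof* By Lemma 1, $E_k/\mu_k$ is nonincreasing. This gives (14).

Suppose that $\mu_k>\mu$. An iteration with $\alpha_i\le\mu_{i-1}$ has $t_i=\sqrt{\min\{1,\alpha_i/L\}}$ and divides $\mu_{i-1}$ by at least $2^{t_i}$. The number of these iterations is at most the second term of (15). In any other iteration, $\sqrt{1+t_i}\ge1+t_i/3$ gives

$$\mu_i^{-1/2}\ge\mu_{i-1}^{-1/2}+\tfrac13\max\{L,\alpha_i\}^{-1/2}.$$

Their number is less than the first term of (15). Hence (15) fails. □

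With $\mu_0=L$, (14) is the bound in Table 1. Now let $z^0=x^0$, $\|x^0-x^*\|\le R$ and $\mu_0\ge\Phi(x^0,s^0)/R^2$. Then the error is at most $\frac32\mu_kR^2$, so the initial gap affects only the logarithm in (15).

**Theorem 3** *Let $f$ be convex, and run Algorithm 1 with $\mu_0=\eta>0$. If (4) holds, then*

$$\phi(x^k)-\phi^*\le e^{-W_k(\eta)/3}E_0 .$$

*If instead $f$ is $\eta$-strongly convex and all $\alpha_i$ lie in $[\eta,L]$, then*

$$\phi(x^k)-\phi^*\le\big(1+\sqrt{\eta/L}\big)^{-k}E_0 .$$

*Proof* Here $\mu_k=\eta$ for all $k$. Under (4), the last term of (8) is at most $t_kE_k/2$. Thus $(1+t_k/2)E_k\le E_{k-1}$, and $1+t/2\ge e^{t/3}$ on $[0,1]$. In the second case $t_k=\sqrt{\eta/L}$, and the last assertion of Lemma 1 applies. □

The second bound covers BB parameters without any safeguard.

*Remark 2* Theorems 2 and 3 do not require $L$ to be known. Smoothness enters only through (10), which can be tested. Start from a guess $\ell_0\le L$. Whenever (10) fails for the current guess, discard the iteration and double the guess. At most $\lceil\log_2(L/\ell_0)\rceil$ iterations are discarded, and the guess stays below $2L$. Since $T_\alpha$ is increasing, the error bounds hold along the retained iterations with $2L$ in place of $L$.

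## 4 Worst-case problems

In this section a *method* is deterministic and starts from $x^0=s^0=0$. Besides making calls, it may query $f$, $\nabla f$ and the value of $h$ at any point. Its outputs are counted as query points. Each $\alpha_i$ may be a deterministic function of the earlier answers. We assume that the method makes $k\ge1$ calls and at most $N$ queries of all kinds, and that

$$n\ge N+2k+2.\tag{16}$$

Statements about complexity refer to the worst case over all dimensions, with $N$ independent of $n$.

### 4.1 A family of quadratic problems

We build a chain in which the $i$th link stops a call with parameter $\alpha_i$. The same cancellation encodes the poles of a rational Krylov pencil [5]. The links are modeled on the reflectionless finite elements of [9].

Choose $m\ge0$, numbers $\nu_0,\dots,\nu_m\in(0,L]$ and numbers $r_1,\dots,r_m\in(0,1/4]$. For $y=(y_0,\dots,y_m)$, put

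$$u_i=\sqrt{\frac{r_i}2}\,(y_{i-1}+y_i),\qquad w_i=\frac{y_{i-1}-y_i}{\sqrt{2r_i}},\qquad q_i=\frac{1-r_i}{1+r_i}.$$

We define a vector $Xy$ and a diagonal matrix $F$, both with blocks $0,\dots,m+1$. The end blocks are

$$(Xy)_{[0]}=\frac{y_0}{\sqrt{\nu_0}},\quad F_{[0]}=\nu_0,\qquad(Xy)_{[m+1]}=\frac{y_m}{\sqrt{\nu_m}},\quad F_{[m+1]}=\nu_m .$$

Each other block is a *link* of one of the types in Table 2.

**Table 2** The three links

| Type | $(Xy)_{[i]}$ | $F_{[i]}$ | $h_i(y)$ | Matched to $\alpha$ if |
|---|---|---|---|---|
| I | $u_i/\sqrt{\nu_{i-1}}$ | $\nu_{i-1}$ | $w_i^2/2$ | $r_i^2=\nu_{i-1}/\alpha$ |
| II | $(u_i/\sqrt{\nu_{i-1}},\ w_i/\sqrt L)$ | $\operatorname{diag}(\nu_{i-1},L)$ | $0$ | $r_i^2=\nu_{i-1}/L$ |
| III | $w_i/\sqrt L$ | $L$ | $u_i^2/2$ | $r_i^2=\alpha/L$ |

The map $X$ is injective. Set $\tilde h(Xy)=\sum_ih_i(y)$, and $\tilde h=+\infty$ outside the range of $X$. Then $\tilde h$ is closed and convex, $0\in\partial\tilde h(0)$, and

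$$Q(y):=\frac12\langle Xy,FXy\rangle+\tilde h(Xy)=\frac12y_0^2+\frac12\sum_{i=1}^m(u_i^2+w_i^2)+\frac12y_m^2 .\tag{17}$$

Since $(1-r)^2(1+r)^3\ge1$ on $[0,1/4]$, we have

$$q_i\ge\max\{3/5,\ 1-2r_i\},\qquad q_i^2\ge(1+r_i)^{-5}\ge e^{-5r_i}.\tag{18}$$

**Lemma 2**

*(a) The function $Q(y)-2y_0$ has minimum $-1$, attained at $y_0^*=1$, $y_i^*=q_1\cdots q_i$. At this point $u_i^2+w_i^2=(y_{i-1}^*)^2-(y_i^*)^2$.*

*(b) If $x$ vanishes beyond block $i\le m$, then $\tilde h(x)$ depends only on the data of blocks $0,\dots,i$.*

*(c) Let link $i$ be matched to $\alpha$, and let $v$ vanish beyond block $i-1$. Then the minimizer of $\tilde h+\frac\alpha2\|\cdot-v\|^2$ vanishes beyond block $i$ and depends only on the data of blocks $0,\dots,i$.*

*Proof* Expansion gives

$$u_i^2+w_i^2+y_i^2=y_{i-1}^2+\frac{(1+r_i)^2}{2r_i}(y_i-q_iy_{i-1})^2 .$$

So $Q(y)$ is $y_0^2$ plus a positive combination of the squares $(y_i-q_iy_{i-1})^2$. This proves (a).

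In (b), if $x=Xy$, then reading the blocks backwards gives $y_m=\dots=y_i=0$. The later links therefore contribute nothing.

In (c), we minimize

$$\tilde h(Xy)+\frac\alpha2\|Xy\|^2-\alpha\langle v,Xy\rangle\tag{19}$$

over $y$. For each type, the matched link contributes a positive multiple of

$$u_i^2+r_i^2w_i^2=r_i(y_{i-1}^2+y_i^2).$$

Hence the positive definite quadratic part of (19) does not couple $y_0,\dots,y_{i-1}$ with $y_i,\dots,y_m$. The linear part involves only the first group. So the second group is zero, and the first is determined by blocks $0,\dots,i$. □

We embed such functions by the resisting oracle argument of [19]. Given a smooth $\tilde f$ and a matrix $U$ with orthonormal columns, let

$$f(x)=\tilde f(U^Tx)+\frac L2\|x-UU^Tx\|^2,\qquad h(U\tilde x)=\tilde h(\tilde x),\tag{20}$$

with $h=+\infty$ outside the range of $U$. A call at $v$ returns $U$ times the proximal point of $\tilde h$ at $U^Tv$.

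Take $m=k$ and $\tilde f(x)=\frac12\langle x,Fx\rangle-2\sqrt{\nu_0}\,x_{[0]}$. We *release* block $0$ at the start, link $i$ at the $i$th call, and block $k+1$ after the run. Link $i$ is matched to $\alpha_i$, which is known by then. When a block is released, its columns of $U$ are chosen orthogonal to the earlier columns and to all query points so far, including the current one. There are at most $2k+2$ columns, so (16) makes this possible.

For any query point $x$, the vector $U^Tx$ then vanishes in all blocks not released before the query. By Lemma 2, and because $F$ is diagonal, each answer depends only on released data. The answers given during the construction are therefore those of the finished problem.

Every query point $x$ has either $\phi(x)=+\infty$ or $x=UXy$ with $y_k=0$. In the latter case $\phi(x)-\phi^*=Q(y-y^*)$. So (17) gives, in both cases,

$$\phi(x)-\phi^*\ge\tfrac12(y_k^*)^2 .\tag{21}$$

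Lemma 2(a) also gives

$$f(0)-f(x^*)=1+h(x^*)\le\frac32,\qquad\frac1{\nu_0}\le\|x^*\|^2\le\frac1{\nu_0}+\sum_{i=1}^k\frac{(y_{i-1}^*)^2-(y_i^*)^2}{\nu_{i-1}}+\frac{(y_k^*)^2}{\nu_k}.\tag{22}$$

### 4.2 Convex problems

In the next two theorems, the $\alpha_i$ are the parameters that occur in the run on the constructed problem.

**Theorem 4** *Consider a deterministic method satisfying (16).*

*(a) There is a problem (1) with convex quadratic $f$ on which every output $x$ satisfies*

$$\phi(x)-\phi^*\ge\frac{\mu_k^{[10]}}{64}\|x^0-x^*\|^2\ge\frac{\mu_k^{[10]}}{64L}\,\mathcal E(L)>0 .$$

*(b) If $0<\eta\le L/32$, there is a problem (1) with $2\eta$-strongly convex quadratic $f$, and hence with (4), on which every output $x$ satisfies*

$$\phi(x)-\phi^*\ge\tfrac14e^{-8W_k(\eta)}\,\mathcal E(\eta)>0 .$$

*Proof* Take $\nu_i=\mu_i^{[10]}/16$ in (a), and $\nu_i=2\eta$ in (b). In both cases let $r_i=\rho(\alpha_i,\nu_{i-1})\le1/4$. Use type I if $\alpha_i>L$, type III if $\alpha_i<\nu_{i-1}$, and type II otherwise. By (3), link $i$ is matched to $\alpha_i$.

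(a) We first show that $\nu_i/\nu_{i-1}\le q_i^4$. If the ratio is at most $1/16$, this follows from $q_i\ge3/5$. Otherwise, all ten applications of $T_{\alpha_i}$ that lead from $16\nu_{i-1}$ to $16\nu_i$ have arguments above $\nu_{i-1}$. Each then divides its argument by at least $1+r_i$, and (18) applies.

Put $c_i=(y_i^*)^2/\nu_i$. It follows that $c_i\ge q_i^{-2}c_{i-1}$, and hence

$$c_i-c_{i-1}\ge(1-q_i^2)c_{i-1}=\frac{(y_{i-1}^*)^2-(y_i^*)^2}{\nu_{i-1}} .$$

So (22) telescopes to $\|x^*\|^2\le2c_k$. By (21), the error is at least $\nu_k\|x^*\|^2/4$. Finally, (22) gives $L\|x^*\|^2\ge16$, and so $\mathcal E(L)\le\frac32+\frac L2\|x^*\|^2\le L\|x^*\|^2$.

(b) Now (22) gives $\|x^*\|^2\le1/\eta$ and $\mathcal E(\eta)\le2$. Since $r_i\le\sqrt2\,\rho(\alpha_i,\eta)$, the claim follows from (18) and (21). □

### 4.3 Nonconvex problems

We join short chains by gates of the kind used in [7]. Quadratic chains were placed between such gates, for min-max problems, in [17].

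**Theorem 5** *There is an absolute constant $c>0$ with the following property. For every deterministic method satisfying (16), there is a problem (1) with $0<\Delta<\infty$ on which every output $x$ satisfies*

$$L\|p_L(x)-x\|^2\ge\frac{c\,\Delta}{1+W_k(L)} .$$

*Proof* Fix smooth nondecreasing functions $\psi$ and $\chi$ on $\mathbb R$. Let $\psi=0$ on $(-\infty,0]$ and $\psi=1$ on $[1/8,\infty)$. Let $0\le\chi\le4$, with $\chi'=1$ on $[-1,1]$ and $\chi'=0$ outside $[-2,2]$.

Take $J$ chains on disjoint coordinates. Build each with $1$ in place of $L$ and with all $\nu_i=1$, so that $F=I$. Let $\tilde h$ be the sum of their functions, and let $\xi_j$ and $\zeta_j$ be the first and last coordinates of chain $j$. With $\zeta_0=1$, define

$$\tilde f(x)=\frac12\|x\|^2-\sum_{j=1}^J\psi(\zeta_{j-1})\chi(\xi_j).$$

The terms of the sum involve disjoint variables. Hence $\nabla\tilde f$ has an absolute Lipschitz constant $C_0\ge1$. Multiplying $f$, $h$, $L$ and all $\alpha_i$ by one factor leaves the claim unchanged, so we may assume that $L=C_0$. For the embedding (20) we have $\phi(0)\le0$, $\inf\phi\ge-4J$ and $\|\nabla f(0)\|=1$. Thus $0<\Delta\le5J$.

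The chains are built during the run, starting with the release of $\xi_1$. At call $i$, put $r_i=\min\{\alpha_i^{1/2},\alpha_i^{-1/2}\}$, and let $j$ be the current chain.

- If $r_i$ and the numbers $r$ already used in chain $j$ sum to at most $1/4$, append and release a link of type I or III matched to $\alpha_i$.
- Otherwise, end chain $j$ by releasing $\zeta_j$, and begin chain $j+1$ by releasing $\xi_{j+1}$.

The last coordinate $\zeta_J$ is released after the run. At most $2k+2$ coordinates are used, and

$$J\le1+4\sum_ir_i\le1+4\sqrt{C_0}\,W_k(L).$$

Since $\psi(0)=\psi'(0)=0$, Lemma 2 again shows that each answer depends only on released data. Choosing $U$ as before, every query point has $\zeta_J=0$.

Consider such a point $x$ in the coordinates of the chains, and let $p=p_1(x)$. On chain $j$, the point $p$ minimizes $Q(y)-d_jy_0-e_jy_m$, where

$$d_j=\psi(\zeta_{j-1})\chi'(\xi_j)\ge0,\qquad e_j=\psi'(\zeta_j)\chi(\xi_{j+1})\ge0$$

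are evaluated at $x$, and $e_J=0$. Let $\theta_j$ be the product of the $q_i$ in this chain. By (18), $\theta_j\in[1/2,1]$. Applying Lemma 2(a) from both ends of (17) and using linearity, we get

$$\xi_j(p)=\frac{d_j+\theta_je_j}2,\qquad\zeta_j(p)=\frac{\theta_jd_j+e_j}2 .$$

In particular, $0\le\xi_j(p)\le2\zeta_j(p)$ and $\zeta_j(p)\ge d_j/4$.

Let $j$ be the first index with $\zeta_j(x)<1/8$, and suppose that $\|p-x\|<1/8$. Then $\zeta_j(p)<1/4$, and so $|\xi_j(x)|<1$. This gives $d_j=1$ and $\zeta_j(p)\ge1/4$, a contradiction. Therefore $\|p_1(x)-x\|\ge1/8$, and the embedding (20) preserves this inequality.

The quantity $\alpha\|p_\alpha(x)-x\|$ is nondecreasing in $\alpha$ [3, Theorem 10.9]. Hence

$$L\|p_L(x)-x\|^2\ge\frac1{64C_0}\ge\frac{\Delta}{320\,C_0J},$$

and the bound on $J$ finishes the proof. □

**Corollary 1** *For deterministic methods and the relative errors of Table 1, the following statements hold.*

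*(a) Fix $L$ and a parameter sequence. In each of the three classes, the worst-case error can be driven to zero if and only if (5) holds.*

*(b) Let $\alpha_i=\alpha$ for all $i$, and let $\epsilon$ be below a suitable absolute constant. The number of calls needed for relative error $\epsilon$ is*

$$\Theta\bigg(\sqrt{\frac{\max\{1,\alpha/L\}}\epsilon}+\sqrt{\frac L\alpha}\,\log\frac1\epsilon\bigg)\ \text{ for convex }f,\qquad\Theta\bigg(\frac1\epsilon\sqrt{\max\Big\{\frac L\alpha,\frac\alpha L\Big\}}\bigg)\ \text{ for nonconvex }f .$$

*Proof* Condition (5) is equivalent to $W_k(\mu)\to\infty$ for any fixed $\mu>0$. The claims for the first and third classes therefore follow from Theorems 1, 3, 4(b) and 5.

Consider the convex class. If $\mu_k^{[1]}\ge\bar\mu>0$ for all $k$, then $\bar\mu\le L2^{-W_k(\bar\mu)}$, so (5) fails. Conversely, $\mu_k^{[10]}\ge Le^{-10W_k(L)}$. Together with Theorems 2 and 4(a), this proves (a).

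For (b), the upper bound is (15) with $\mu_0=L$ and $\mu=\epsilon L$. Each application of $T_\alpha$ raises $\mu^{-1/2}$ by at most $\frac12\max\{L,\alpha\}^{-1/2}$. Hence

$$\frac{\mu_k^{[10]}}L\ge\max\Big\{\big(1+5k\sqrt{\min\{1,L/\alpha\}}\big)^{-2},\ e^{-10k\sqrt{\alpha/L}}\Big\},$$

and Theorem 4(a) gives the lower bound. □

### 4.4 Bounded domains

On a bounded domain, even an arbitrarily long step remains useful.

**Theorem 6** *Let $f$ be convex, let $\operatorname{dom}h$ have diameter at most a known $D$, and let all calls use one parameter $\alpha\le L$. For $0<\epsilon\le10^{-4}LD^2$, the number of calls that a deterministic method needs to guarantee $\phi(x)-\phi^*\le\epsilon$ is*

$$\Theta\bigg(\sqrt{\frac{LD^2}\epsilon}+\sqrt{\frac L\alpha}\,\log\Big(1+\frac{\sqrt{L\alpha}\,D^2}\epsilon\Big)\bigg).\tag{23}$$

*Proof* For the upper bound, first run (2) with $\lambda_i=2/(i+1)$. Write $x=x^{i-1}$, $p=p_\alpha(x)$ and $\sigma=\alpha(x-p)-\nabla f(x)$, and set $s^i=s^{i-1}+\lambda_i(\sigma-s^{i-1})$. Normalize as in Lemma 1, and let $\Phi_i=\Phi(x^i,s^i)$. Smoothness, convexity and $h(p)+h^*(\sigma)=\langle\sigma,p\rangle$ give

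$$\Phi_i\le(1-\lambda_i)\Phi_{i-1}+\lambda_i\alpha\langle x-p,p\rangle+\tfrac12L\lambda_i^2D^2 .$$

Here $\langle x-p,p\rangle\le\|x\|^2/4\le D^2/4$. Multiplying by $i(i+1)$ and summing, we obtain

$$\Phi_i\le\frac{2LD^2}{i+1}+\frac{\alpha D^2}4 .$$

If $\epsilon\ge3\sqrt{L\alpha}D^2$, then $O(LD^2/\epsilon)$ such steps suffice, and this is the order of (23). Otherwise, switch after $\lceil\sqrt{L/\alpha}\rceil$ steps to Algorithm 1. Start it from the current pair, with $z=x$, $\eta=0$ and $\mu_0=\sqrt{L\alpha}$. Then $E_0\le3\mu_0D^2$, and Theorem 2 with $\mu=\epsilon/(3D^2)$ gives (23).

For the lower bound, restrict the domain of $\tilde h$ in Section 4.1 by

$$1\ge y_0\ge y_1\ge\dots\ge y_k\ge0 .$$

The point $y^*$ stays feasible, and Lemma 2(b) is unchanged. Lemma 2(c) now holds whenever the coefficient of $y_{i-1}y_i$ in (19) is nonnegative. Indeed, replacing $y_i,\dots,y_k$ by zero then preserves feasibility and does not increase (19). So (21) still applies.

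Replacing $f$ and $h$ by $\omega^2f(\cdot/\omega)$ and $\omega^2h(\cdot/\omega)$ preserves $L$, $\alpha$ and the ratio of the error to the squared diameter. It therefore suffices to bound this ratio. We use two chains.

First take links of type II, with $r_i=r=1/(4k)$ and $\nu_i=\nu=r^2L$. They are matched to every $\alpha$. On the domain, $\sum_i(y_{i-1}-y_i)^2\le1$, and hence

$$\|Xy\|^2\le\frac{2+2kr+r/2}\nu\le\frac3\nu .$$

Since $y_k^*\ge1/2$, (21) gives $\epsilon\ge LD^2/(1536k^2)$. This yields the first term of (23). If $\sqrt{\alpha/L}>1/4$, that term dominates and we are done.

Otherwise, put $\delta=\epsilon/(LD^2)$ and $r=\max\{\sqrt{\alpha/L},\,64\delta\}\le1/4$. Take links of type III, with $r_i=r$ and $\nu_i=L$. The coefficient of $y_{i-1}y_i$ in (19) is $(r-\alpha/(Lr))/2\ge0$. On the domain,

$$\|Xy\|^2\le\frac2L+\frac1{2rL}\le\frac1{rL}.$$

By (18) and (21), $\delta\ge\frac r8e^{-5rk}$. As $r/\delta\ge64$, it follows that

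$$k\ge\frac1{10r}\log\frac r\delta .$$

If $r=\sqrt{\alpha/L}$, this has the order of the second term of (23). If $r=64\delta$, it has order $1/\delta$, which is at least that term. □

As $\alpha\to0$, (23) becomes the Frank-Wolfe complexity $\Theta(LD^2/\epsilon)$. At $\alpha=L$ it is the accelerated complexity $\Theta(\sqrt{LD^2/\epsilon})$. The proof also shows that the plain segment iteration (2), with $\lambda_i=2/(i+1)$, has optimal order when $\epsilon\ge3\sqrt{L\alpha}D^2$.

## 5 Conclusion

We have determined, up to absolute constants and a constant number of repetitions, what deterministic methods can achieve in high dimension with any sequence of proximal parameters. For convex $f$, the upper bounds are attained with one gradient, one subproblem and one move along a segment per iteration.

The lower bounds use extended-valued regularizers and concern the whole class of closed convex functions. Special regularizers can be easier; for a norm, for example, a call at one parameter can be rescaled to any other. We have not treated randomized methods or inexact subproblems, and we have not tested the method numerically.
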